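\documentclass[DIV=11]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumerate}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp convergence results for flexible forward improvement iteration in discrete and continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Christensen, Irle and Lemburg showed that forward improvement iteration with a variable look-ahead window solves stopping problems for countable Markov chains if expected pay-offs are continuous along increasing stopping rules. We replace this hypothesis by a necessary and sufficient one, and pass to general state spaces and to Hunt processes in continuous time. In the simplest form of the result, stopping is unconstrained and the pay-off is bounded below, integrable at all stopping rules and, in continuous time, continuous in the state. If the windows have infinite sum, the iteration then yields an optimal rule from every state whenever such rules exist. No summable sequence of windows has this property. For discounted uniformly elliptic diffusions with bounded Lipschitz data, under regularity and boundedness conditions on the continuation set and with windows bounded away from zero, the error after $k$ steps is $\lambda^{2k+o(k)}$ for a universal constant $\lambda\approx0.7496$. We also determine a minimax window for a linear cost model in discrete time.
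\end{abstract}

\section{Introduction}
Let $Z$ be a Markov process and $\beta$ a random discount factor. Our subject is the infinite horizon stopping problem
\[
V(z)=\sup_\tau E_z\big(\beta_\tau g(Z_\tau)\big).
\]
Forward improvement iteration approaches the stopping set from outside through sets $B^0\supseteq B^1\supseteq\cdots$. In the flexible version of Christensen, Irle and Lemburg \cite{CIL}, step $k$ discards a state if it pays to wait there for some fixed time within a window of length $\kappa(k)$ and then to stop on reaching $B^{k-1}$. Their main theorem says that the values of the entrance times increase and that the entrance time into $F=\bigcap_kB^k$ is optimal. It concerns countable chains in discrete time, gives no rate, and assumes that
\begin{equation}\label{eq:CIL}
E_zX_{\sigma_n}\to E_zX_\sigma\quad\text{whenever }\sigma_n\uparrow\sigma,
\end{equation}
where $X=\beta g(Z)$ and the $\sigma_n$ are stopping rules.

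We strengthen this theorem in three ways. First, we show that \eqref{eq:CIL} is not needed. If pay-offs are integrable and superharmonic majorants dominate the value, the iteration succeeds as soon as optimal rules exist. This holds on arbitrary state spaces. It also holds for Hunt processes with a continuous pay-off that is bounded below, and there $\sum_k\kappa(k)=\infty$ is exactly the condition for the windows to work on all such problems.

Second, we find the exact exponential rate for elliptic diffusions with a compact regular free boundary, under the assumptions (R1) and (R2) below. If the windows stay away from zero, the rate depends neither on the windows nor on the dimension, the coefficients or the pay-off. The upper bound carries over to the algorithm of \cite{CIL} for the sampled diffusion, uniformly in the time step and up to the discretization error.

Third, we address the choice of the window, which \cite{CIL} examines by experiment. If a step with window $l$ costs $m+l$, then the constant window $m+1$ is within a factor $2-1/(m+1)$ of every competitor on every problem covered by our discrete time theorem. No window function guarantees a smaller factor.

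\subsection{Some related literature}
The method adapts Howard's policy iteration \cite{Howard} and is due to Irle \cite{Irle80,Irle06}. Kolodko and Schoenmakers \cite{KS} introduced a window parameter for finitely many exercise dates. Dekker et al.\ \cite{DLSV} extend that procedure to an infinite horizon with randomly arriving stopping opportunities. These are discrete time schemes.

Miclo and Villeneuve \cite{MV} treat continuous time chains by testing with the generator. For a diffusion the generator is local, so such a test cannot remove an interior point of the current set near which $g$ is superharmonic. A window of positive length overcomes this obstacle. Other iterations in continuous time are studied by Egami and Koike \cite{EK}, who start from a dual characterization, and by Wang and Zhou \cite{WZ}. The latter use capped stopping intensities for diffusions on a finite horizon, characterize the admissible growth of the caps by a divergent series, and obtain the sharp order $1/k$ for linearly growing caps. For one-step policy iteration on discretized obstacle problems and its dependence on the mesh, see \cite{RW,PH}.

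Several of our tools have predecessors. Inequality \eqref{eq:window} appears for a finite horizon in \cite{KS}, and cutting a look-ahead at the new entrance time is the device of \cite[Section 3]{CIL}. Maximal stopping rules are a classical route to existence theorems \cite{BS}, and Lemma \ref{lem:opt} is a form of the principle of optimality, cf.\ \cite{Klass}. The limit is identified as in the classical construction of the least superharmonic majorant \cite{Shiryaev}. The balancing of two costs in Section \ref{sec:finite} is familiar from competitive analysis \cite{KMRS}.

\subsection{Structure of the paper}
Section \ref{sec:setting} fixes the framework and states the three theorems. A single step is analysed in Section \ref{sec:step}, and convergence is proved in Section \ref{sec:proof}. Section \ref{sec:diff} derives the rate for diffusions, and Section \ref{sec:finite} deals with the choice of the window. Three technical lemmata are collected in the appendix.

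\section{Setting and main results}\label{sec:setting}
We treat two cases together.
\begin{itemize}
\item[(D)] The time set is $\TT=\N_0$, and $Z$ is a time-homogeneous Markov chain with respect to a filtration $(\A_t)$ on an arbitrary measurable space $S$. The functions $g:S\to\R$, $\alpha:S\to[0,1]$ and the set $B^0\subseteq S$ are measurable, and $\beta_t=\prod_{i<t}\alpha(Z_i)$.
\item[(C)] The time set is $\TT=[0,\infty)$, and $Z$ is a Hunt process in the sense of \cite{BG}, with infinite lifetime and its usual filtration $(\A_t)$. In particular, it is strong Markov, right-continuous and quasi-left-continuous. The function $g$ is continuous and bounded below, $B^0=S$, and $\beta_t=\exp(-\int_0^tr(Z_s)\,ds)$ for a bounded Borel function $r\ge0$.
\end{itemize}
Put $X_t=\beta_tg(Z_t)$, $X_\infty=\limsup_{t\to\infty}X_t$ and $\Psi_tu(z)=E_z(\beta_tu(Z_t))$. Stopping rules may be infinite. Let $\T(B^0)$ consist of those with $Z_\tau\in B^0$ on $\{\tau<\infty\}$, and let
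\[
V(z)=\sup_{\tau\in\T(B^0)}E_zX_\tau .
\]
A rule attaining this supremum is \emph{optimal for $z$}.

Call $B\subseteq B^0$ \emph{admissible} if it is measurable in case (D), and nearly Borel and finely closed in case (C). For such $B$ define
\[
\tau_t(B)=\inf\{s\ge t:Z_s\in B\},\qquad T_t(B)=\inf\{s>t:Z_s\in B\}.
\]
These are stopping rules, and $Z$ lies in $B$ almost surely at each of them that is finite; for case (C) see \cite[Sections I.10 and I.11]{BG}. Write
\[
h_B(z)=E_zX_{\tau_0(B)},\qquad f^B_t(z)=E_zX_{T_t(B)}.
\]
Our standing assumptions are:
\begin{itemize}
\item[(A1)] $E_z|X_\tau|<\infty$ for all $z$ and all stopping rules $\tau$.
\item[(A2)] Every finite universally measurable $u\ge h_{B^0}$ with $\Psi_tu\le u$ for all $t$ satisfies $u\ge V$.
\end{itemize}
By Lemma \ref{lem:verif}, (A2) is automatic if $B^0=S$ and $g$ is bounded below, hence always in case (C). In case (D) it also follows from \eqref{eq:CIL}.

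For a window $l\in\TT\cup\{\infty\}$ with $l>0$, set
\[
B^{*l}=\{z\in B: g(z)\ge f_t^B(z)\text{ for all }t\in\TT\text{ with }t<l\}.
\]
In case (D) we have $T_t=\tau_{t+1}$, so this is the operation of \cite{CIL}. It preserves admissibility by Lemma \ref{lem:meas}. Given windows $\kappa(1),\kappa(2),\dots$, define
\[
B^k=(B^{k-1})^{*\kappa(k)},\qquad h_k=h_{B^k},\qquad F=\bigcap_kB^k .
\]

\begin{thm}\label{thm:main}
Assume (A1), (A2) and $\sum_k\kappa(k)=\infty$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $z$ there is an optimal rule.
\item For every $z$ and every non-decreasing sequence $\rho_n\le\tau_0(F)$ in $\T(B^0)$, we have $\limsup_nE_zX_{\rho_n}\le E_zX_{\lim_n\rho_n}$.
\item The rule $\tau_0(F)$ is optimal for every $z$.
\end{enumerate}
If they hold, then
\[
h_k\uparrow V,\qquad \tau_0(B^k)\uparrow\tau_0(F)\ \text{ almost surely},\qquad F=\{z\in B^0:g(z)=V(z)\}.
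\]
For every $\kappa$ with $\sum_k\kappa(k)<\infty$, there is a problem of type (C) with bounded $g$ for which (i) holds and (iii) fails.
\end{thm}

In case (D) the sum always diverges, and \eqref{eq:CIL} implies both (A2) and (ii). Thus Theorem \ref{thm:main} contains \cite[Theorem 2.2]{CIL}, with the expectations there understood to be finite.

For the rate we specialize case (C) to $S=\R^d$ and $dZ_t=b(Z_t)\,dt+\Sigma(Z_t)\,dW_t$. Write $G=V-g$, $C=\{G>0\}$ and $\Gamma=\partial C$, and assume:
\begin{itemize}
\item[(R1)] The functions $b$, $\Sigma$ and $g\ge0$ are bounded and Lipschitz, $\Sigma\Sigma^\top$ is uniformly positive definite, and $r>0$ is constant.
\item[(R2)] The set $C\cap\{g>0\}$ is bounded, and $\Gamma$ is compact and non-empty. On some open $U\supseteq\Gamma$ we have $g\in C^2(U)$ and $G=\phi_+^2$, where $\phi\in C^2(U)$ and $\nabla\phi\ne0$ on $\Gamma$.
\end{itemize}
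Here $x_+=\max(x,0)$. Condition (R2) describes smooth fit with quadratic separation along a free boundary without singular points. With a standard normal variable $\xi$, define
\begin{equation}\label{eq:lambda}
\lambda=1-\max_{u>0}\frac{2u\,E[(\xi-u)_+]}{1-E[(\xi-u)_+^2]}.
\end{equation}
Numerically, $\lambda\approx0.7496$ and $\lambda^2\approx0.5619$. We write $\|\cdot\|$ for the supremum norm.

\begin{thm}\label{thm:rate}
Assume (R1) and (R2), and let $\kappa_0>0$.
\begin{enumerate}
\item If $\kappa(k)\ge\kappa_0$ for all $k$, then
\[
\lim_{k\to\infty}\|V-h_k\|^{1/k}=\lambda^2,\qquad
\lim_{k\to\infty}\Big(\sup_{z\in B^k}\dist(z,F)\Big)^{1/k}=\lambda .
\]
\item Let $V^\Delta$ and $h_k^\Delta$ be the value and the iterates for the chain $(Z_{n\Delta})_{n\in\N_0}$ with $\alpha=e^{-r\Delta}$, $B^0=\R^d$ and windows of at least $\kappa_0/\Delta$ steps. For each $q\in(\lambda^2,1)$ there is a constant $c$, independent of $k$, $\Delta$ and the windows, such that
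\[
\|V-h_k^\Delta\|\le c\,\big(q^k+\Delta+\|V-V^\Delta\|\big).
\]
\end{enumerate}
\end{thm}

On a finite state space, a step with window $l$ consists of one linear system and $l$ matrix-vector products, see \cite[Section 5]{CIL}. Accordingly, fix $m\in\N$ and let such a step \emph{cost} $m+l$.

\begin{thm}\label{thm:cost}
In case (D), assume (A1), (A2) and (i). Let $\tilde B^j$, $\tilde h_j$ be the iterates for the constant window $m+1$. For every $\kappa:\N\to\N$ and every $k$ there is $j$ such that $\tilde B^j\subseteq B^k$, $\tilde h_j\ge h_k$ and
\[
j(2m+1)\le\Big(2-\frac1{m+1}\Big)\sum_{i=1}^k\big(m+\kappa(i)\big).
\]
No window function fixed in advance guarantees a smaller ratio of costs against all competitors, even for finite state spaces.
\end{thm}

\section{One-step improvement}\label{sec:step}
Let $I(l)=\{t\in\N_0:t\le l\}$ in case (D) and $I(l)=[0,l)$ in case (C). Let $Q$ be $\N_0$ in case (D) and the set of positive rationals in case (C). By Lemma \ref{lem:meas}, it suffices to test $t\in Q$ in the definition of $B^{*l}$. Relations between stopping rules are understood almost surely under the measure $P_z$ at hand.

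\begin{proposition}\label{prop:step}
Assume (ii), and let $k\in\N$. Then
\begin{equation}\label{eq:dom}
E_zX_\rho\le h_k(z)\quad\text{for all $z$ and all $\rho\in\T(B^0)$ with $\rho\le\tau_0(B^k)$.}
\end{equation}
In particular, $h_k\ge g$ on $B^0$ and $h_k\ge h_{k-1}$. Moreover,
\begin{equation}\label{eq:window}
\Psi_th_{k-1}\le h_k\quad\text{for all }t\in I(\kappa(k)).
\end{equation}
\end{proposition}

\begin{proof}
Write $B=B^{k-1}$ and $\tau'=\tau_0(B^k)$. By induction we may assume that $h_B\ge g$ on $B^0$, which is trivial for $k=1$.

(1) We first show that, for all $z$ and all $t\in\TT$ with $t<\kappa(k)$,
\begin{equation}\label{eq:cut}
f_t^B(z)\le E_zX_{T_t(B)\wedge\tau'}.
\end{equation}
On $\{\tau'>t\}$ we have $T_t(B)\le\tau'$, since $B^k\subseteq B$. On $\{\tau'\le t\}$ the minimum equals $\tau'$. There $Z_{\tau'}\in B^k$, so the strong Markov property gives
\[
E_z(X_{T_t(B)}\mid\A_{\tau'})=\beta_{\tau'}f^B_{t-\tau'}(Z_{\tau'})\le X_{\tau'}.
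\]
This proves \eqref{eq:cut}.

(2) Fix $z$ and $\rho$ as in \eqref{eq:dom}, and let
\[
\mathcal R=\{\sigma\in\T(B^0):\sigma\le\tau',\ E_zX_\sigma\ge E_zX_\rho\}.
\]
In both cases $\T(B^0)$ is closed under non-decreasing limits. Since $\tau'\le\tau_0(F)$, condition (ii) shows that $\mathcal R$ is closed under them too. Starting from $\rho_1=\rho$, choose $\rho_{n+1}\ge\rho_n$ in $\mathcal R$ with
\[
E_z\arctan\rho_{n+1}\ge\sup\{E_z\arctan\sigma:\sigma\in\mathcal R,\ \sigma\ge\rho_n\}-1/n .
\]
The limit $\sigma$ of the $\rho_n$ is a maximal element of $\mathcal R$. We show that $\sigma=\tau'$.

We have $\sigma\le\tau_\sigma(B)\le\tau'$, and $E_zX_{\tau_\sigma(B)}\ge E_zX_\sigma$ because $h_B\ge g$ on $B^0$. By maximality $\tau_\sigma(B)=\sigma$. Hence $Z_\sigma\in B\setminus B^k$ on $\{\sigma<\tau'\}$. If this event has positive probability, then so does
\[
A=\{\sigma<\tau',\ g(Z_\sigma)<f_t^B(Z_\sigma)\}
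\]
for some $t\in Q$ with $t<\kappa(k)$. Put $\hat\sigma=T_{\sigma+t}(B)\wedge\tau'$ on $A$ and $\hat\sigma=\sigma$ elsewhere. By \eqref{eq:cut} and the strong Markov property,
\[
E_z(X_{\hat\sigma}\mid\A_\sigma)\ge\beta_\sigma f_t^B(Z_\sigma)\ge X_\sigma\quad\text{on }A.
\]
Thus $\hat\sigma\in\mathcal R$. But $\hat\sigma>\sigma$ on $A$, which contradicts maximality. This proves \eqref{eq:dom}. The two consequences follow by taking $\rho=\tau_0(B^0)$ and $\rho=\tau_0(B)$.

(3) By \eqref{eq:cut} and \eqref{eq:dom}, we have $f_t^B\le h_k$ for $t<\kappa(k)$. In case (D) this gives \eqref{eq:window}, as $f_t^B=\Psi_{t+1}h_B$. In case (C) we have $f_t^B=\Psi_tf_0^B$, so it remains to check that $f_0^B\ge h_B$. The two functions agree outside $B$. For $z\in B$ and $s>0$, put $\sigma_s=s\wedge T_0(B)$. Then $\tau_{\sigma_s}(B)=T_0(B)$, so
\[
f_0^B(z)=E_z\big(\beta_{\sigma_s}h_B(Z_{\sigma_s})\big)\ge E_zX_{\sigma_s}.
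\]
As $s\downarrow0$, Fatou's lemma yields $f_0^B(z)\ge g(z)=h_B(z)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The iteration never runs past an optimal rule, and before such a rule the pay-off is dominated by a uniformly integrable martingale. These two facts take the place of \eqref{eq:CIL}.

\begin{lemma}\label{lem:opt}
Let $\tau$ be optimal for $z$. Then, $P_z$-almost surely,
\begin{enumerate}[(a)]
\item $Z_\tau\in F$ on $\{\tau<\infty,\ \beta_\tau>0\}$;
\item $X_\rho\le E_z(X_\tau\mid\A_\rho)$ for each $\rho\in\T(B^0)$ with $\rho\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, then $\{\tau<\infty,\ \beta_\tau>0,\ g(Z_\tau)<f_t^{B^k}(Z_\tau)\}$ has positive probability for some $k$ and some $t\in Q$. Continuing until $T_{\tau+t}(B^k)$ on this event strictly improves $\tau$. If (b) fails on an event $A\in\A_\rho$ of positive probability, then stopping at $\rho$ on $A$ and at $\tau$ elsewhere strictly improves $\tau$. Both modified rules belong to $\T(B^0)$.
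\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (iii) implies (i).

(1) Assume (i), and let $\tau$ be optimal for $z$. Redefining $\tau=\infty$ on $\{\tau<\infty,\beta_\tau=0\}$ does not change $X_\tau$. By Lemma \ref{lem:opt}(a) we may therefore assume that $\tau_0(F)\le\tau$. Let $\rho_n\uparrow\rho$ be as in (ii). Then
\[
\limsup_nX_{\rho_n}\le X_\rho .
\]
On $\{\rho=\infty\}$ this follows from the definition of $X_\infty$. On $\{\rho<\infty\}$ it is trivial in case (D) and follows from quasi-left-continuity in case (C).

The variables $M_n=E_z(X_\tau\mid\A_{\rho_n})$ converge almost surely and in $L^1$, and $M_n-X_{\rho_n}\ge0$ by Lemma \ref{lem:opt}(b). Fatou's lemma for these differences gives (ii).

(2) Assume (ii). Let $\tau_\infty=\lim_k\tau_0(B^k)\le\tau_0(F)$. By Proposition \ref{prop:step}, the $h_k$ increase to a function $h$. By (ii),
\[
h(z)\le E_zX_{\tau_\infty}\le V(z),
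\]
and $h$ is finite by (A1).

Fix $t\in\TT$ and $j\in\N_0$. Since the windows have infinite sum, we can write $t=t_{j+1}+\dots+t_k$ for some $k>j$ and $t_i\in I(\kappa(i))$. Repeated use of \eqref{eq:window} gives $\Psi_th_j\le h_k\le h$. Letting $j\to\infty$, we obtain $\Psi_th\le h$. Now (A2) shows that $h=V$, so $\tau_\infty$ is optimal.

In case (D), the identity $\tau_\infty=\tau_0(F)$ holds on every path. In case (C) we have $\beta>0$, so it follows from Lemma \ref{lem:opt}(a). This proves (iii) and both limit relations.

If $z\in F$, then $V(z)=\lim_kh_k(z)=g(z)$. Conversely, a state $z\in B^0$ with $g(z)=V(z)$ is never removed, since $f_t^B\le V$.

(3) Suppose that $s_k=\kappa(1)+\dots+\kappa(k)$ has a finite limit $s_\infty$, and put $s_0=0$. Take $Z_t=Z_0+t$ on $\R$, with $r=0$ and $g(z)=(1-|z|)_+$. It is optimal to stop on entering $[0,\infty)$, and $V=1$ on $(-\infty,0]$.

We claim that $(-\infty,-1-s_k]\subseteq B^k$. Indeed, if this holds for $k-1$, and if $z\le-1-s_k$ and $t<\kappa(k)$, then $T_t(B^{k-1})=t$ under $P_z$. The look-ahead therefore pays $0=g(z)$. Consequently $\tau_0(F)$ has value $0$ at every $z\le-1-s_\infty$.
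\end{proof}

\begin{example}
Let $Z$ be the simple symmetric random walk on $\N_0$, absorbed at $0$, with $\alpha=1$ and $B^0=S$. Let $0\le g(z)\le z+c$, with $g(z)=z+c$ for $z\ge z_0$. Then $\liminf_nE_zX_n\ge z+g(0)$, whereas $X_\infty=g(0)$. So \eqref{eq:CIL} fails. However, $E_zX_\tau\le z+c$ for all $\tau$. Hence stopping is optimal at $z\ge z_0$, and the problem reduces to a finite absorbing chain. Optimal rules exist, and Theorem \ref{thm:main} applies.
\end{example}

\begin{example}
Assumption (A2) cannot be omitted in case (D). On $\N_0$, let $Z$ jump from $z$ to $2z$ or to $0$ with equal probabilities, and take $\alpha=1$, $B^0=S$ and $g(z)=-z$. Then (A1) holds, and waiting for $0$ is optimal. But $X$ is a martingale, so no state is ever removed.
\end{example}

\section{Diffusions}\label{sec:diff}
Assume (R1) and (R2), with windows as in Theorem \ref{thm:rate}. Since $X$ is bounded and continuous on $[0,\infty]$, condition (ii) holds for the diffusion and for the sampled chains. Thus Theorem \ref{thm:main} and Proposition \ref{prop:step} apply. The letter $c$ denotes constants that may change from line to line.

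We start with three observations. First, optimality of $\tau_0(F)$ and the strong Markov property give
\begin{equation}\label{eq:harm}
V(y)=E_y\big(e^{-r\tau}V(Z_\tau);\,\tau<\infty\big)\quad\text{for }\tau\le\tau_0(F).
\end{equation}
With $\tau=\tau_0(B^k)$ it follows that
\begin{equation}\label{eq:err}
(V-h_k)(y)=E_y\big(e^{-r\tau}G(Z_\tau);\,\tau<\infty\big),\qquad \|V-h_k\|=\sup_{B^k}G .
\end{equation}
The same holds for the sampled chain, with $V^\Delta$ and $V^\Delta-g\le G$ in place of $V$ and $G$.

Second, let $0<\delta<\min(\kappa_0,1)$. Proposition \ref{prop:step} gives $h_k\ge\max(g,\Psi_\delta h_{k-1})$. Hence $h_k$ dominates the value of the problem with stopping dates $0,\delta,\dots,k\delta$. Rounding a stopping rule up to a multiple of $\delta$ loses at most $c\sqrt\delta$, by (R1). Truncating it at $k\delta$ loses at most $ce^{-rk\delta}$. Therefore
\begin{equation}\label{eq:crude}
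\|V-h_k\|\le c\,(\sqrt\delta+e^{-rk\delta}).
\end{equation}
This also holds for $h_k^\Delta$ if $\delta\in\Delta\N$. In particular, $\|V-V^\Delta\|\to0$ as $\Delta\to0$. The argument also exhibits $V$ as a uniform limit of values with finitely many dates, so $V$ is continuous by the Feller property.

Third, let $\mathcal L$ be the generator of $Z$ minus $r$. By \eqref{eq:harm} and Dynkin's formula, $\mathcal LV=0$ on $C\cap U$. There $V=g+\phi^2$, and $\phi=0$ on $\Gamma$. Passing to the boundary, we obtain
\begin{equation}\label{eq:a}
-\mathcal Lg=|\Sigma^\top\nabla\phi|^2=:a>0\quad\text{on }\Gamma.
\end{equation}
Thus the rate at which waiting loses pay-off equals the variance rate of $\phi(Z)$. This identity is the reason why the rate of convergence is universal.

After shrinking $U$, we may assume that it is bounded and that $g$ and $\phi$ agree on $U$ with compactly supported $C^2$ functions on $\R^d$. We keep the name $\phi$ for its extension. By Lemma \ref{lem:scale}, the gain from a short look-ahead near $\Gamma$ is governed by
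\[
\Lambda_\theta(x,s)=E\Big[\big((x+\sqrt s\,\xi)_+^2-\theta\big)_+\Big]-s,\qquad\theta\in\{0,1\}.
\]

\begin{lemma}\label{lem:gauss}
We have $0<\lambda<1$. If $x<\lambda$, then $\Lambda_1(x,s)<0$ for all $s>0$. If $x>\lambda$, then $\Lambda_1(x,s)>0$ for some $s>0$.
\end{lemma}

\begin{proof}
Put $J_i(u)=E[(\xi-u)_+^i]$ and $H(u)=2uJ_1(u)/(1-J_2(u))$ for $u>0$. Since
\[
2uJ_1(u)+J_2(u)=E(\xi^2-u^2;\,\xi>u)\le\tfrac12,
\]
we have $0<H<1$. The function $H$ is continuous and tends to $0$ at $0$ and at $\infty$. So its maximum is attained, and $0<\lambda<1$. For $x<1$ and $u=(1-x)/\sqrt s$,
\[
\Lambda_1(x,s)=2\sqrt s\,J_1(u)+sJ_2(u)-s=\frac{\sqrt s\,(1-J_2(u))}{u}\,\big(H(u)-(1-x)\big).
\]
This proves both assertions for $x<1$. For $x\ge1$, use that $\Lambda_1$ is non-decreasing in $x$.
\end{proof}

The next two lemmata show that one step reduces the largest gap $G$ on the current set by a factor of about $\lambda^2$, and that it cannot do substantially better.

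\begin{lemma}\label{lem:upper}
For each $q\in(\lambda^2,1)$ there is $\eps_0>0$ with the following property. If $0<\eps\le\eps_0$, $0<\Delta\le\eps_0\eps$, $g(z)>0$ and $q\eps\le G(z)\le\eps$, then
\[
\Psi_t\big[g+(G-\eps)_+\big](z)>g(z)\quad\text{for some $t\in\Delta\N$ with $t<\kappa_0$.}
\]
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(\eps_n,\Delta_n,z_n)$ with $\eps_n\to0$ and $\Delta_n/\eps_n\to0$. The $z_n$ lie in the bounded set $C\cap\{g>0\}$, and $G(z_n)\to0$. Along a subsequence, therefore, $z_n\to z\in\Gamma$ and $\phi(z_n)/\sqrt{\eps_n}\to x\in[\sqrt q,1]$.

Choose $s>0$ with $\Lambda_1(x,s)>0$, and then $t_n\in\Delta_n\N$ with $a(z)t_n/\eps_n\to s$. By Lemma \ref{lem:scale}(c), the required inequality holds at $t_n<\kappa_0$ for large $n$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:lower}
Put $L_\eps=\{z\in U:G(z)\le\eps\}$. For each $q\in(0,\lambda^2)$ there is $\eps_1>0$ such that the continuous time iterates satisfy, for all $k$ and all $0<\eps\le\eps_1$,
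\[
L_\eps\subseteq B^k\quad\Longrightarrow\quad L_{q\eps}\subseteq B^{k+1}.
\]
\end{lemma}

\begin{proof}
Since $\tau_{t'}(B)\downarrow T_t(B)$ as $t'\downarrow t$, Fatou's lemma gives $f_t^B\le\liminf_{t'\downarrow t}\Psi_{t'}h_B$. If the assertion fails, there are thus $\eps_n\to0$, indices $k_n$ with $L_{\eps_n}\subseteq B^{k_n}$, points $z_n\in L_{q\eps_n}$ and times $t_n>0$ such that $u_n=h_{k_n}$ satisfies
\begin{equation}\label{eq:removed}
\Psi_{t_n}u_n(z_n)>g(z_n).
\end{equation}
As $\Psi_tu_n\le\Psi_tV\le V$, we have $G(z_n)>0$. Along a subsequence,
\[
z_n\to z\in\Gamma,\qquad \phi(z_n)/\sqrt{\eps_n}\to x\in[0,\sqrt q],\qquad at_n/\eps_n\to s\in[0,\infty],
\]
where $a=a(z)$. We exclude every value of $s$.

(1) Let $s=\infty$. The function $t\mapsto\Psi_tV(z_n)$ is non-increasing. For each fixed $s'>0$, \eqref{eq:removed} therefore gives $\Psi_{s'\eps_n/a}V(z_n)>g(z_n)$ for large $n$. Lemma \ref{lem:scale}(c) yields $\Lambda_0(x,s')\ge0$. This is impossible for large $s'$, since $\Lambda_0(x,s')/s'\to-1/2$.

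(2) Let $s=0$. The function $u_n-g\le G$ vanishes on $L_{\eps_n}$. For $y\in U\setminus L_{\eps_n}$ we have $\phi(y)>\sqrt{\eps_n}$, and hence $\phi(y)-\phi(z_n)\ge(1-\sqrt q)\phi(y)$. Consequently,
\[
u_n-g\le\frac{(\phi-\phi(z_n))^4}{(1-\sqrt q)^4\,\eps_n}\quad\text{on }U.
\]
By Lemma \ref{lem:scale}(a), $\Psi_{t_n}(u_n-g)(z_n)=O(t_n^2/\eps_n)=o(t_n)$. Together with Lemma \ref{lem:scale}(b), this contradicts \eqref{eq:removed}.

(3) Let $0<s<\infty$, and fix $R>0$. We claim that
\begin{equation}\label{eq:local}
u_n(y)-g(y)\le(G(y)-\eps_n)_++o(\eps_n)\quad\text{uniformly for }|y-z_n|\le R\sqrt{\eps_n}.
\end{equation}
For large $n$ these points lie in $U$, and the left side vanishes if $G(y)\le\eps_n$. So consider any sequence of such points $y_n$ with $G(y_n)>\eps_n$. By passing to subsequences we may assume that $\phi(y_n)/\sqrt{\eps_n}\to x'\in[1,\infty)$.

For $J\in\N$, let $A_n$ be the event that, up to time $J\eps_n/a$, the process stays in $U$ and $\phi(Z)$ reaches $\sqrt{\eps_n}$. On $A_n$ the set $B^{k_n}$ is entered no later than this level is first reached, and hence at a point where $G\ge\eps_n$. By \eqref{eq:err} and Lemma \ref{lem:scale}(a) and (c),
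\[
\liminf_n\frac{(V-u_n)(y_n)}{\eps_n}\ge\liminf_nP_{y_n}(A_n)\ge P\Big(\min_{j=1,\dots,J}(x'+w_j)<1\Big),
\]
where $w$ is a standard real Brownian motion. The right side tends to $1$ as $J\to\infty$. Since $u_n-g=G-(V-u_n)$, this proves \eqref{eq:local}.

On all of $\R^d$ we have $u_n-g\le(G-\eps_n)_++\eps_n$. Moreover, $P_{z_n}(|Z_{t_n}-z_n|>R\sqrt{\eps_n})\le c/R^2$ with $c$ independent of $R$ and $n$. Thus \eqref{eq:removed}, \eqref{eq:local} and Lemma \ref{lem:scale}(c) give
\[
0\le\Lambda_1(x,s)+c/R^2 .
\]
As $x<\lambda$, letting $R\to\infty$ contradicts Lemma \ref{lem:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(1) Fix $q\in(\lambda^2,1)$ and take $\eps_0$ from Lemma \ref{lem:upper}. Suppose that $\|V-h_{k-1}\|\le\eps\le\eps_0$. Then
\[
h_{k-1}\ge\max(g,V-\eps)=g+(G-\eps)_+ .
\]
For $z\in B^k$ we have $G(z)=(V-h_{k-1})(z)\le\eps$. By \eqref{eq:window},
\[
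g(z)=h_k(z)\ge\Psi_t\big[g+(G-\eps)_+\big](z)\quad\text{for }0<t<\kappa_0 .
\]
The right side is positive, since $g\not\equiv0$ and $Z_t$ has full support by ellipticity. Lemma \ref{lem:upper}, applied with any $\Delta\le\eps_0\eps$, now forces $G(z)<q\eps$. By \eqref{eq:err}, $\|V-h_k\|\le q\eps$. The error eventually falls below $\eps_0$ by \eqref{eq:crude}, so $\limsup_k\|V-h_k\|^{1/k}\le q$.

Next let $0<q<\lambda^2$. Since $B^0=\R^d$, Lemma \ref{lem:lower} gives $L_{q^k\eps_1}\subseteq B^k$ for all $k$. The function $G$ takes all sufficiently small positive values on $U$. Hence \eqref{eq:err} gives $\|V-h_k\|\ge q^k\eps_1$ for large $k$, and the first limit follows.

For $k\ge1$, the sets $B^k\setminus F$ lie in the bounded set $C\cap\{g>0\}$, and $\sup_{B^k}G\to0$. So they are eventually contained in any given neighbourhood of $\Gamma$. Near $\Gamma$, the functions $\sqrt G=\phi_+$ and $\dist(\cdot,F)$ are comparable, because $\nabla\phi\ne0$ on the compact set $\Gamma$. This gives the second limit.

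(2) Put $e_\Delta=\|V-V^\Delta\|$. For the sampled chain, the argument at the beginning of (1) shows that
\[
\|V-h_{k-1}^\Delta\|\le\eps,\quad \Delta/\eps_0\le\eps\le\eps_0
\quad\Longrightarrow\quad
\|V-h_k^\Delta\|\le q\eps+e_\Delta .
\]
Let $\eta=e_\Delta/(1-q)+\Delta/\eps_0$. Apply \eqref{eq:crude} with $\delta\in\Delta\N\cap[\delta_0/2,\delta_0]$ for a small fixed $\delta_0$. This yields $k_0$ and $\Delta_0>0$ such that $\|V-h_{k_0}^\Delta\|\le\eps_0/2$ and $\eta\le\eps_0/2$ for all $\Delta\le\Delta_0$. By induction,
\[
\|V-h_{k_0+j}^\Delta\|\le q^j\eps_0/2+\eta\quad\text{for all }j\ge0 .
\]
The error never exceeds $\|g\|$, so the cases $k<k_0$ and $\Delta>\Delta_0$ are covered by enlarging $c$.
\end{proof}

\begin{example}
For the perpetual American put, take $Z_t=Z_0+(r-v^2/2)t+vW_t$ and $g(z)=(K-e^z)_+$, with $r,v,K>0$. The stopping set is $(-\infty,z^*]$ with $e^{z^*}=2rK/(2r+v^2)$. To the right of it, $V(z)=(K-e^{z^*})e^{-2r(z-z^*)/v^2}$. On $[z^*,\log K)$, the gap $G$ is the restriction of an analytic function with a zero of order exactly two at $z^*$. Hence (R1) and (R2) hold. For every constant window the pricing error is $\lambda^{2k+o(k)}$, whatever the values of $r$, $v$ and $K$.
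\end{example}

\section{Finite state space and the choice of the window}\label{sec:finite}
The comparison in Theorem \ref{thm:cost} follows from Proposition \ref{prop:step} on any state space. Two finite chains show that it is sharp.

\begin{proof}[Proof of Theorem \ref{thm:cost}]
(1) Suppose that $\tilde B^j\subseteq B^{k-1}$, as is the case for $j=0$ and $k=1$. Then $\tilde h_j\ge h_{k-1}$ by \eqref{eq:dom}. Put
\[
n=\Big\lceil\frac{\kappa(k)}{m+1}\Big\rceil\le\frac{m+\kappa(k)}{m+1}.
\]
Applying \eqref{eq:window} $n$ times gives $\tilde h_{j+n}\ge\Psi_l\tilde h_j\ge\Psi_lh_{k-1}$ for all $l\le\kappa(k)$. On $\tilde B^{j+n}$ the left side equals $g$. Hence $\tilde B^{j+n}\subseteq B^k$, and $\tilde h_{j+n}\ge h_k$ by \eqref{eq:dom}. These $n$ steps cost
\[
n(2m+1)\le\frac{2m+1}{m+1}\big(m+\kappa(k)\big).
\]
Induction on $k$ proves the first assertion.

(2) Let $S=B^0=\{0,1,\dots,L,*\}$. The states $0$ and $*$ are absorbing with $\alpha=0$, and $\alpha=1$ elsewhere. From $i\ge1$ the chain moves to $i-1$ with probability $p$, and otherwise to $*$. Let $g(0)=2$, and $g=1$ elsewhere. For $p>0$ the limit set is $F=\{0,*\}$.

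Fix any window function $\kappa$, and put $s_N=\kappa(1)+\dots+\kappa(N)$.

First take $p=1/2$ and $L=N$. Since $h_B\le2$, we have $\Psi_lh_B\le1$ for $l\ge2$. Only the one-step test can remove a state, and step $k$ removes exactly the state $k$. Reaching $F$ costs $mN+s_N$ with $\kappa$, and $(m+1)N$ with the constant window $1$.

Next take $p=1$ and $L=s_N$. For $k\le N$, exactly the states $1,\dots,s_k$ have been removed after $k$ steps. Reaching $F$ again costs $mN+s_N$ with $\kappa$, and $m+s_N$ with a single window of length $s_N$.

Let $R_1$ and $R_2$ be the ratios of costs in these two problems. Then
\[
\frac m{m+1}\cdot\frac1{R_1}+\frac1{R_2}=\frac{mN+m+s_N}{mN+s_N}\longrightarrow1\qquad(N\to\infty).
\]
Therefore $\liminf_N\max(R_1,R_2)\ge1+m/(m+1)=2-1/(m+1)$.
\end{proof}

\appendix
\section{Some lemmata}
\begin{lemma}\label{lem:meas}
If $B$ is admissible, then so is $B^{*l}$, and only $t\in Q$ need be tested in its definition.
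\end{lemma}

\begin{proof}
Only case (C) needs an argument. The process $t\mapsto X_{T_t(B)}$ is right-continuous and bounded below. By Fatou's lemma, $f_t^B\le\liminf_{t'\downarrow t}f_{t'}^B$, which gives the second assertion.

Fix $t$ and $n$, and put $Y=X_{T_t(B)}\wedge n$ and $f_{t,n}(z)=E_zY$. With the shift operators $\vartheta_s$, the process
\[
Y\circ\vartheta_s=\big(X_{T_{s+t}(B)}/\beta_s\big)\wedge n
\]
is bounded and right-continuous in $s$. Hence $\mu R_\mu f_{t,n}\to f_{t,n}$ pointwise as $\mu\to\infty$, where $R_\mu$ is the resolvent of $Z$. Each $R_\mu f_{t,n}$ is a difference of bounded $\mu$-excessive functions, and these are nearly Borel \cite[Section II.2]{BG}. So $f_{t,n}$ is nearly Borel.

By the strong Markov property, $f_{t,n}(Z_s)$ is then the optional projection of $Y\circ\vartheta_s$. The optional projection of a bounded right-continuous process is right-continuous \cite[VI.47]{DM}. Thus $f_{t,n}$ is finely continuous \cite[Section II.4]{BG}. Finally, $B^{*l}$ is the intersection of $B$ with the countably many admissible sets $\{f_{t,n}\le g\}$, where $n\in\N$, $t\in Q$ and $t<l$.
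\end{proof}

\begin{lemma}\label{lem:verif}
Assume (A1). Then (A2) holds if $B^0=S$ and $g$ is bounded below. In case (D), it also holds under \eqref{eq:CIL}.
\end{lemma}

\begin{proof}
Let $u$ be as in (A2) and $\tau\in\T(B^0)$. The process $Y_t=\beta_tu(Z_t)$ is a supermartingale.

In the first situation, $Y\ge X$ is bounded below. Along the dyadic times in $\TT$ it converges almost surely to some $Y_\infty$, and $Y_\infty\ge X_\infty$ by right-continuity of $X$. Put $\sigma_n=2^{-n}\lceil2^n\tau\rceil$, which equals $\tau$ in case (D). Optional sampling gives $E_zX_{\sigma_n}\le E_zY_{\sigma_n}\le u(z)$. Fatou's lemma yields $E_zX_\tau\le u(z)$.

In the second situation, $\sigma_n=\tau_{\tau\wedge n}(B^0)$ increases to $\tau$, and
\[
u(z)\ge E_zY_{\tau\wedge n}\ge E_z\big(\beta_{\tau\wedge n}h_{B^0}(Z_{\tau\wedge n})\big)=E_zX_{\sigma_n}\longrightarrow E_zX_\tau .\qedhere
\]
\end{proof}

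\begin{lemma}\label{lem:scale}
In the setting of Section \ref{sec:diff}, let $z_n\to z\in\Gamma$, $0<t_n\to0$ and $a=a(z)$. Under $P_{z_n}$ the following hold.
\begin{enumerate}[(a)]
\item The fourth moment of $\phi(Z_{t_n})-\phi(z_n)$ and the probability of leaving $U$ by time $t_n$ are $O(t_n^2)$.
\item $\Psi_{t_n}g(z_n)-g(z_n)=-(a+o(1))t_n$.
\item Let $0<\eps_n\to0$ and $\phi(z_n)/\sqrt{\eps_n}\to x\in\R$. The finite-dimensional distributions of $s\mapsto\phi(Z_{s\eps_n/a})/\sqrt{\eps_n}$ converge to those of a standard Brownian motion started at $x$. If also $at_n/\eps_n\to s\in(0,\infty)$, then for $\theta\in\{0,1\}$
\[
\eps_n^{-1}\Big(\Psi_{t_n}\big[g+(G-\theta\eps_n)_+\big](z_n)-g(z_n)\Big)\longrightarrow\Lambda_\theta(x,s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Burkholder--Davis--Gundy inequality gives $E_y\sup_{v\le t}|Z_v-y|^4\le ct^2$ for $t\le1$, uniformly in $y$. This implies (a).

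Let $\tilde g$ be the compactly supported $C^2$ function that agrees with $g$ on $U$. By (a) and It\^o's formula,
\[
\Psi_{t_n}g(z_n)-g(z_n)=E_{z_n}\int_0^{t_n}e^{-rv}\mathcal L\tilde g(Z_v)\,dv+O(t_n^2).
\]
The function $\mathcal L\tilde g$ is bounded and continuous, and equals $-a$ at $z$ by \eqref{eq:a}. This gives (b).

Likewise, It\^o's formula and the It\^o isometry give, for any positive null sequence $t_n$,
\[
\phi(Z_{t_n})=\phi(z_n)+\nabla\phi(z)^\top\Sigma(z)W_{t_n}+o(\sqrt{t_n})\quad\text{in }L^2(P_{z_n}).
\]
The Brownian term has variance $at_n$, so the distributional assertion in (c) follows. In the same way $\phi(Z_{t_n})/\sqrt{\eps_n}$ converges in law to $x+\sqrt s\,\xi$, and its squares are uniformly integrable by (a). Again by (a), replacing $G$ by $\phi_+^2$ outside $U$ changes the expectation by $O(t_n^2)=o(\eps_n)$. Together with (b), this proves the last limit.
\end{proof}

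\end{document}
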